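# A Spectral Theorem for Hyperbolic Matrix Polynomials and Matrix Herglotz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hermitian matrix is determined by its eigenvalues and the flag spanned by its ordered eigenvectors, and both can be chosen at will. We prove the same for hyperbolic matrix polynomials of every degree $d$. With a positive definite leading coefficient fixed, they correspond homeomorphically to $d$-tuples of Hermitian matrices with strictly separated spectra, and the polynomial is the unique solution of an explicit semidefinite program. Letting $d\to\infty$, we obtain a matrix version of Nevanlinna's theorem that a Herglotz function is freely parametrized by its boundary argument. Every measurable Hermitian function $\Phi$ with $0\preceq\Phi\preceq\pi I$ is the boundary argument, in the sense of canonical angles and their flags, of a normalized matrix Herglotz function. That function is unique unless $\Phi$ has both $0$ and $\pi$ as eigenvalues almost everywhere. As an application, we parametrize all Hermitian matrices with a prescribed spectrum and a prescribed spectrum, disjoint from the first, of a principal submatrix of any size.

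**Key words.** Hyperbolic matrix polynomial, inverse eigenvalue problem, flag, matrix Herglotz function, canonical angles, Cauchy interlacing

**AMS subject classifications.** 15A22, 15A29, 30E25, 47A56, 65F18

## 1 Introduction

Liang and Li [19] made a detailed case that the hyperbolic quadratic eigenvalue problem behaves like the standard Hermitian one. They proposed carrying their theory over to

$$P(\lambda)x:=(\lambda^dA_d+\cdots+\lambda A_1+A_0)x=0, \tag{1.1}$$

where $P$ is an $n\times n$ hyperbolic matrix polynomial of any degree. The eigenvalues of such a $P$ are real. They fall into $d$ groups of $n$, and each group obeys min-max principles [6, 21].

To our knowledge, the most basic part of the Hermitian theory has had no counterpart for (1.1). This is the spectral theorem, read as saying that certain spectral data are *complete* (they determine the matrix) and *free* (every choice occurs).

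The eigenvectors of $P$ are complete but not free. Let $\Lambda_j$ and $U_j$ hold the eigenvalues and suitably scaled eigenvectors of the $j$th group. Then [12]

$$\sum_{j=1}^d(-1)^{d-j}U_j\Lambda_j^kU_j^{\rm H}=\begin{cases}0,&0\le k\le d-2,\\ A_d^{-1},&k=d-1.\end{cases} \tag{1.2}$$

For $d=2$, the single homogeneous equation says that $U_2^{-1}U_1$ is unitary. This underlies the parametrizations in [18] and [19, Theorem 2.5]; see also [4]. For $d\ge3$, (1.2) is a coupled quadratic system. Families of polynomials with prescribed simple real eigenvalues were constructed by perturbation in [13]. For complex monic polynomials without symmetry, generic isospectral sets have birational descriptions by products of coadjoint orbits [22].

We will show that the right data are the *flags* spanned by the eigenvectors of each group, taken in increasing order of the eigenvalues. These are the flags at which the Wielandt-Lidskii type principles of [19] are attained. For hyperbolic matrix polynomials, we will

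- prove that, for a given $A_d\succ0$, any $d$ strictly separated groups of real eigenvalues and any $d$ flags belong to exactly one hyperbolic $P$ (Theorem 3.1);
- recover $P$ from these data by a semidefinite program (Theorem 3.2).

Dividing $P$ by a suitable scalar polynomial gives a *matrix Herglotz function*: an analytic function on the upper half-plane with positive semidefinite imaginary part. Weyl functions and compressed resolvents are of this kind [11].

A nonzero scalar Herglotz function is determined, up to a positive factor, by the argument of its boundary values, and this argument can be any measurable function with values in $[0,\pi]$ (see [1]). The known matrix extension represents the logarithm of the function [3, 10, 11]. It provides complete data, but not free data (Remark 4.1). Using hyperbolic polynomials of growing degree, we will

- prove that the canonical angles of the boundary values, together with their flags, are free data for matrix Herglotz functions (Theorem 4.1);
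- prove that these data determine the normalized function, unless the angles $0$ and $\pi$ both occur almost everywhere (Theorem 4.1);
- describe all solutions of the inverse Cauchy interlacing problem when the two prescribed spectra are disjoint (Theorem 5.1).

Several ingredients are borrowed. The view of a Hermitian matrix as a weighted flag is standard in the work on Horn's problem [17]. Canonical angles, also called phases, of a single matrix are studied in [8, 16, 23]. The trace expression in our uniqueness proofs is the one Donaldson [5] used to compare Hermitian metrics.

Section 2 collects properties of hyperbolic matrix polynomials and defines their Hermitian roots. Section 3 proves the spectral theorem. Section 4 treats matrix Herglotz functions, and section 5 the inverse interlacing problem. Section 6 contains concluding remarks. Appendix A establishes the facts on canonical angles needed in section 4.

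**Notation.** We write $\iota=\sqrt{-1}$, $\mathbb C_+$ for the open upper half-plane, and $\operatorname{Im}M=(M-M^{\rm H})/(2\iota)$. The null space and range of $M$ are $\mathcal N(M)$ and $\mathcal R(M)$, and $\operatorname{eig}(M)$ is its multiset of eigenvalues. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$.

For a Hermitian $H$, "$H\succeq0$ on $\mathcal X$" means $x^{\rm H}Hx\ge0$ for all $x\in\mathcal X$, and similarly for $\succ$. By $\mathcal E(H,t)$ we denote the span of the eigenvectors of $H$ with eigenvalues at most $t$. Arguments of nonzero numbers in the closed upper half-plane are taken in $[0,\pi]$.

## 2 Hyperbolic matrix polynomial

**Definition 2.1.** The polynomial $P$ in (1.1) is *Hermitian* if all $A_k$ are Hermitian. It is *hyperbolic* if, in addition, $A_d\succ0$ and $x^{\rm H}P(\lambda)x$ has $d$ distinct real zeros $\rho_1(x)<\cdots<\rho_d(x)$ for every $x\ne0$.

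**Theorem 2.1** ([21, §31], [14, §3]). *A Hermitian $P$ with $A_d\succ0$ is hyperbolic if and only if there are real numbers $\gamma_1<\cdots<\gamma_{d-1}$ such that $(-1)^{d-j}P(\gamma_j)\succ0$ for all $j$.*

We call such $\gamma_j$ *separators* of $P$. Set $\gamma_0=-\infty$, $\gamma_d=+\infty$, and

$$\mathscr I_j=(\gamma_{j-1},\gamma_j),\qquad q(z)=\prod_{j=1}^{d-1}(z-\gamma_j).$$

The sign of $q$ on $\mathscr I_j$ is $(-1)^{d-j}$. Partial fractions give

$$W(z):=\frac{P(z)}{q(z)}=zA_d+B+\sum_{j=1}^{d-1}\frac{C_j}{\gamma_j-z},\qquad B=B^{\rm H},\quad C_j=-\frac{P(\gamma_j)}{q'(\gamma_j)}\succ0. \tag{2.1}$$

Thus $W'(t)\succ0$ on $\mathscr I_j$, and each ordered eigenvalue of the matrix $W(t)$ increases strictly from $-\infty$ to $+\infty$ there. So $P$ has exactly $n$ eigenvalues

$$\lambda_{j,1}\le\cdots\le\lambda_{j,n}$$

in $\mathscr I_j$, counted with geometric multiplicity. Since $\deg\det P=dn$, these are all the eigenvalues, and geometric and algebraic multiplicities agree.

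For $t\in\mathscr I_j$, the number of nonnegative eigenvalues of $W(t)$ is

$$m_j(t):=\#\{i:\lambda_{j,i}\le t\}. \tag{2.2}$$

In particular, $W(t)\prec0$ to the left of $\lambda_{j,1}$ and $W(t)\succ0$ to the right of $\lambda_{j,n}$ in $\mathscr I_j$. Therefore

$$x^{\rm H}P(\lambda)x=(x^{\rm H}A_dx)\prod_{j=1}^d\big(\lambda-\rho_j(x)\big),\qquad \rho_j(x)\in[\lambda_{j,1},\lambda_{j,n}]. \tag{2.3}$$

Two consequences of (2.3) will be used repeatedly. Any points $\gamma_j\in(\lambda_{j,n},\lambda_{j+1,1})$ are separators. Also, all $\|A_k\|$ are bounded in terms of $\|A_d\|$ and the eigenvalues.

For $t\in\mathscr I_j$, let

$$\mathcal F_j(t)=\sum_{i:\ \lambda_{j,i}\le t}\mathcal N\big(P(\lambda_{j,i})\big).$$

For $d=2$, the next lemma goes back to Duffin [6]; see [19, Lemma 3.1].

**Lemma 2.1.** *For $t\in\mathscr I_j$, we have $\dim\mathcal F_j(t)=m_j(t)$ and $W(t)\succeq0$ on $\mathcal F_j(t)$.*

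*Proof.* We pass through the distinct eigenvalues in $\mathscr I_j$ from left to right. Suppose the claims hold just to the left of an eigenvalue $\lambda$, where $\mathcal F_j(t)=\mathcal X$. Since $W'\succ0$, we have $W(\lambda)\succ0$ on $\mathcal X$. Hence the sum $\mathcal X+\mathcal N(W(\lambda))$ is direct, and $W(\lambda)\succeq0$ on it. The inequality persists as $t$ increases. □

So eigenvectors for $\lambda_{j,1},\dots,\lambda_{j,n}$, in this order, can be chosen as the columns of a nonsingular matrix $U_j$.

**Definition 2.2.** Let $U_j=V_jR_j$ with $V_j$ unitary and $R_j$ upper triangular. The $j$th *Hermitian root* of $P$ is

$$H_j=V_j\Lambda_jV_j^{\rm H},\qquad \Lambda_j=\operatorname{diag}(\lambda_{j,1},\dots,\lambda_{j,n}). \tag{2.4}$$

Equivalently, $\mathcal E(H_j,t)=\mathcal F_j(t)$ for all $t\in\mathscr I_j$. Thus $H_j$ does not depend on any choice, and it records exactly the eigenvalues and the flag of the $j$th group. In general it differs from the solvent $U_j\Lambda_jU_j^{-1}$.

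## 3 The spectral theorem

### 3.1 Main results

Let $\mathscr H$ be the set of $n\times n$ hyperbolic matrix polynomials of degree $d$. Let $\mathscr S$ be the set of tuples $(A,H_1,\dots,H_d)$ of $n\times n$ Hermitian matrices with

$$A\succ0,\qquad \lambda_{\max}(H_j)<\lambda_{\min}(H_{j+1})\quad\text{for }1\le j<d.$$

**Theorem 3.1.** *The map $P\mapsto(A_d,H_1,\dots,H_d)$ is a homeomorphism from $\mathscr H$ onto $\mathscr S$. The coefficients of $P$ are real if and only if $A_d,H_1,\dots,H_d$ are real.*

In particular, the hyperbolic polynomials with a given leading coefficient and given eigenvalues form a product of $d$ flag manifolds. No relation among the $d$ flags is required. For $d=2$, the shape of this set can also be read off from [19, Theorem 2.5], but the parameters used there are not the eigenvector flags.

Given a point of $\mathscr S$, write each $H_j$ as in (2.4) with increasing eigenvalues, and let $V_{j,i}$ consist of the first $i$ columns of $V_j$. Consider the constraints

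$$(-1)^{d-j}\,V_{j,i}^{\rm H}P(\lambda_{j,i})V_{j,i}\succeq0\qquad\text{for }1\le j\le d,\ 1\le i\le n. \tag{3.1}$$

They are linear matrix inequalities in the coefficients of $P$.

**Theorem 3.2.** *The hyperbolic polynomial corresponding to $(A,H_1,\dots,H_d)\in\mathscr S$ is the unique minimizer of $\operatorname{trace}(A^{-1}A_{d-1})$ among all Hermitian polynomials (1.1) that have $A_d=A$ and satisfy (3.1).*

Note that hyperbolicity is not imposed in this minimization.

**Example 3.1.** Let $n=d=2$, $\Lambda_1=\operatorname{diag}(0,r)$ and $\Lambda_2=\operatorname{diag}(a,a+p)$, where $0<r<a$ and $p>0$. In [19, Theorem 2.5], take for the unitary parameter the rotation through an angle $\varphi$, and put $\xi=\cos^2\varphi$. In the $A_2$-inner product, the squared cosine of the angle between the eigenvectors for $0$ and $a$ is

$$\frac{(a+p-r)^2\,\xi}{(a+p-r\xi)(a-r+p\xi)}.$$

This increases strictly from $0$ to $1$ as $\xi$ runs over $[0,1]$. Every relative position of the two flags therefore occurs for exactly one $\xi$, in agreement with Theorem 3.1.

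### 3.2 Proofs of Theorems 3.1 and 3.2

By Lemma 2.1, a hyperbolic polynomial satisfies (3.1) for its own Hermitian roots. Our first lemma is a converse.

**Lemma 3.1.** *Let $H_j=V_j\Lambda_jV_j^{\rm H}$ be given as above. Let $\widetilde P$ be hyperbolic, with separators for which $\operatorname{eig}(H_j)\subset\mathscr I_j$ for all $j$, and suppose that $\widetilde P$ satisfies (3.1). Then its eigenvalues obey $\tilde\lambda_{j,i}\le\lambda_{j,i}$. If equality holds for all $i$ and $j$, its Hermitian roots are $H_1,\dots,H_d$.*

*Proof.* Let $\widetilde W=\widetilde P/q$. By (3.1), $\widetilde W(\lambda_{j,i})$ has at least $i$ nonnegative eigenvalues. So $\tilde\lambda_{j,i}\le\lambda_{j,i}$ by (2.2).

Suppose equality holds throughout, and let $\lambda\in\operatorname{eig}(H_j)$. Then $\widetilde W(\lambda)\succeq0$ on $\mathcal E(H_j,\lambda)+\mathcal N(\widetilde W(\lambda))$. By (2.2), this sum has dimension at most $\dim\mathcal E(H_j,\lambda)$. Hence $\mathcal N(\widetilde W(\lambda))\subset\mathcal E(H_j,\lambda)$. It follows that $\widetilde{\mathcal F}_j(t)\subset\mathcal E(H_j,t)$ for all $t\in\mathscr I_j$, and the dimensions agree. □

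**Lemma 3.2.** *Two hyperbolic polynomials $P$ and $\widetilde P$ with the same leading coefficient $A$ and the same Hermitian roots are equal.*

*Proof.* Form $W$ and $\widetilde W$ with common separators, and let $E=\widetilde W-W$. Define

$$g:=\operatorname{trace}\big(W^{-1}\widetilde W+\widetilde W^{-1}W\big)-2n=\operatorname{trace}\big(W^{-1}E\,\widetilde W^{-1}E\big). \tag{3.2}$$

Since $E$ is bounded at infinity, $g(z)=O(z^{-2})$ there. Since $W^{-1}\widetilde W=P^{-1}\widetilde P$, the rational function $g$ can have poles only at the common eigenvalues.

Let $\lambda\in\mathscr I_j$ be an eigenvalue. By (2.1), $\operatorname{Im}W(z)\succeq(\operatorname{Im}z)A$ on $\mathbb C_+$. Hence $\|W(z)^{-1}\|\le\|A^{-1}\|/\operatorname{Im}z$, and the pole of $W^{-1}$ at $\lambda$ is simple. Its residue $G$ is Hermitian, and $G\succeq0$ because $\operatorname{Im}W(z)^{-1}\preceq0$ on $\mathbb C_+$. From $WW^{-1}=I$ we get $W(\lambda)G=0$, so

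$$\mathcal R(G)\subset\mathcal F_j(\lambda)=\widetilde{\mathcal F}_j(\lambda).$$

Lemma 2.1, applied to $\widetilde P$, gives $\operatorname{trace}(G\widetilde W(\lambda))\ge0$. This number is the residue of $\operatorname{trace}(W^{-1}\widetilde W)$ at $\lambda$. The same reasoning applies with $P$ and $\widetilde P$ exchanged.

Thus $g(z)=\sum_\lambda c_\lambda/(z-\lambda)$ with all $c_\lambda\ge0$. The decay $g=O(z^{-2})$ forces $\sum_\lambda c_\lambda=0$, so $g\equiv0$. For large real $t$, both $W(t)$ and $\widetilde W(t)$ are positive definite, and

$$0=g(t)=\|W(t)^{-1/2}E(t)\widetilde W(t)^{-1/2}\|_{\rm F}^2.$$

Hence $E\equiv0$. □

*Proof of Theorem 3.1.* Both $\mathscr H$ and $\mathscr S$ are nonempty open subsets of the real vector space of $(d+1)$-tuples of Hermitian matrices. For $\mathscr H$, this follows from Theorem 2.1. The set $\mathscr S$ is convex, because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave.

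*The map is continuous.* Let $P_k\to P$ in $\mathscr H$. The eigenvalues converge. Along any subsequence on which the unitary factors converge, say $V_j^{(k)}\to V_j$, the inequalities (3.1) for $P_k$ and its own roots pass to the limit. By Lemma 3.1, $V_j\Lambda_jV_j^{\rm H}$ is the $j$th Hermitian root of $P$. Since the unitary group is compact, continuity follows.

*Its image is open.* The map is injective by Lemma 3.2, so invariance of domain applies.

*Its image is closed in $\mathscr S$.* Suppose the images of $P_k$ tend to $(A,H_1,\dots,H_d)\in\mathscr S$. By (2.3), the $P_k$ are bounded, and we may assume $P_k\to P$. Choose $\gamma_j$ strictly between the spectra of $H_j$ and $H_{j+1}$. By (2.3) again, there is $c>0$ with $(-1)^{d-j}P_k(\gamma_j)\succeq cI$ for all large $k$. So $P\in\mathscr H$, and by continuity its image is the limit tuple.

Since $\mathscr S$ is connected, the map is onto. By invariance of domain it is a homeomorphism. Finally, it commutes with entrywise complex conjugation, which gives the last claim. □

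*Proof of Theorem 3.2.* Let $P$ be the hyperbolic polynomial with the given data. It is feasible. Let $\widetilde P$ be any feasible polynomial. For small $s>0$, the polynomial $P_s=P+s(\widetilde P-P)$ is feasible and hyperbolic, with the same separators as $P$.

The objective equals minus the sum of all eigenvalues. By Lemma 3.1, its value at $P_s$ is at least its value at $P$. If the values are equal, $P_s$ has the same Hermitian roots as $P$, and $P_s=P$ by Lemma 3.2. Since the objective is linear, the same conclusions hold for $\widetilde P$. □

## 4 Matrix Herglotz functions

### 4.1 The boundary argument

A matrix $M$ is *dissipative* if $\operatorname{Im}M\succeq0$. For a nonsingular dissipative $M$, let

$$\alpha(M)=\sum_{\mu\in\operatorname{eig}(M)}\arg\mu\in[0,n\pi].$$

This is a continuous determination of $\arg\det M$. Hence, for dissipative $N$,

$$\frac{d}{ds}\alpha(M+sN)\Big|_{s=0+}=\operatorname{Im}\operatorname{trace}(M^{-1}N). \tag{4.1}$$

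For $0\le\theta\le\pi$, let $\mathbb S(\theta)=\{re^{\iota\varphi}:r\ge0,\ 0\le\varphi\le\theta\}$.

**Definition 4.1.** Let $\Phi$ be Hermitian with $0\preceq\Phi\preceq\pi I$, and put

$$\mathcal K(\Phi)=\{M:\ x^{\rm H}Mx\in\mathbb S(\theta)\text{ for all }\theta\in[0,\pi]\text{ and }x\in\mathcal E(\Phi,\theta)\}.$$

This is a closed convex cone of dissipative matrices. We call $\Phi$ an *argument* of $M$ if $M$ is nonsingular, $M\in\mathcal K(\Phi)$, and $\alpha(M)=\operatorname{trace}\Phi$. We call $\Phi$ *narrow* if $0$ and $\pi$ are not both eigenvalues of $\Phi$.

Write $\Phi=V\Theta V^{\rm H}$ with $V$ unitary and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$, where $\theta_1\le\cdots\le\theta_n$. By Theorem A.1, a narrow $\Phi$ is an argument of $M$ exactly when

$$M=VR^{\rm H}e^{\iota\Theta}RV^{\rm H}\quad\text{for some nonsingular upper triangular }R. \tag{4.2}$$

So the $\theta_k$ are the canonical angles of $M$, the columns of $V$ span their flag, and $R$ takes the place of the modulus. Definition 4.1 extends (4.2) in a way that is preserved under limits.

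A *Herglotz function* is an analytic $W:\mathbb C_+\to\mathbb C^{n\times n}$ with dissipative values. It is *normalized* if $W(\iota)$ is unitary. Let $d\omega=dt/(\pi(1+t^2))$. We use the following standard facts [9, 11].

**(F1)** The entries of $W$ are of bounded type. The limits $W(t):=\lim_{y\downarrow0}W(t+\iota y)$ exist for almost every real $t$, and their values on any set of positive measure determine $W$.

**(F2)** If $W$ is nonsingular at one point of $\mathbb C_+$, it is nonsingular on all of $\mathbb C_+$ and almost everywhere on $\mathbb R$.

**(F3)** The normalized Herglotz functions form a compact set under locally uniform convergence, and $\int\|W(t)\|^{1/2}d\omega$ is uniformly bounded on this set.

**(F4)** A bounded harmonic function on $\mathbb C_+$ is the Poisson integral of its boundary values. If uniformly bounded harmonic functions converge pointwise, their boundary values converge weak-$*$ in $L^\infty(\mathbb R)$.

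To see (F2), suppose $W(z_0)x=0$. The minimum principle gives $(\operatorname{Im}W)x\equiv0$. Then $Wx=W^{\rm H}x$ is both analytic and anti-analytic, so it vanishes identically. The boundary statement follows by applying (F1) to $-W^{-1}$. For the bound in (F3), let $w=x^{\rm H}Wx$, apply Fatou's lemma to the nonnegative harmonic function $\operatorname{Re}(e^{-\iota\pi/4}w^{1/2})\ge|w|^{1/2}/\sqrt2$, and polarize.

A measurable function $\Phi$ on $\mathbb R$ is a *boundary argument* of $W$ if $\Phi(t)$ is an argument of $W(t)$ for almost every $t$. In that case $W$ is nonsingular on $\mathbb C_+$, and $\alpha(W(z))$ is a bounded harmonic function with boundary values $\operatorname{trace}\Phi(t)$.

**Example 4.1.** Let $P$ be hyperbolic and let $W=P/q$ be as in (2.1). Let $\Pi_j(t)$ be the orthogonal projector onto $\mathcal E(H_j,t)$. By Lemma 2.1 and (2.2),

$$\Psi(t)=\pi\big(I-\Pi_j(t)\big)\qquad\text{for }t\in\mathscr I_j \tag{4.3}$$

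is a boundary argument of $W$. So Theorem 3.1 reconstructs $W$ from a boundary argument of this special form.

### 4.2 Main result

**Theorem 4.1.** *Let $\Phi$ be a measurable function on $\mathbb R$ whose values are $n\times n$ Hermitian matrices with $0\preceq\Phi(t)\preceq\pi I$.*

1. *There is a normalized Herglotz function $W$ with boundary argument $\Phi$.*
2. *If $\Phi(t)$ is narrow on a set of positive measure, then $W$ is unique.*
3. *Assume the condition of item 2. If $W_k$ are normalized Herglotz functions with boundary arguments $\Phi_k$, and $\Phi_k\to\Phi$ almost everywhere, then $W_k\to W$ locally uniformly.*

**Remark 4.1.**

1. For $n=1$, every $\Phi$ is narrow, and $W$ is given by the classical formula
$$W(z)=\exp\Big[\frac1\pi\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\Phi(t)\,dt\Big].$$

2. Every normalized Herglotz function arises in Theorem 4.1. Indeed, by item 3 of Theorem A.1, the relation "$\Phi$ is an argument of $M$" is closed and has nonempty compact fibers over the nonsingular dissipative matrices. It therefore has a Borel selection.

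3. The condition in item 2 of the theorem cannot be omitted. For $\Phi\equiv\operatorname{diag}(0,\pi)$, each constant function
$$W=\begin{bmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{bmatrix},\qquad|\varphi|\le\pi/2,$$
is a normalized solution.

4. Inserting matrix data into the scalar formula does not in general give a Herglotz function. Take $v=[1,1]^{\rm T}/\sqrt2$ and $L(z)=\operatorname{diag}(0,1)+vv^{\rm H}\int_0^1(t-z)^{-1}dt$. As $t\to+\infty$,
$$2t^2\,\frac{d}{dt}e^{L(t)}\to\begin{bmatrix}1&e-1\\ e-1&e\end{bmatrix}.$$
This matrix is indefinite, whereas a Herglotz function is nondecreasing on every real interval where it is analytic and Hermitian.

### 4.3 Proof of Theorem 4.1

For general boundary data, the residue count of Lemma 3.2 is not available. We replace it with the convexity of $\mathcal K(\Phi)$.

**Lemma 4.1.** *Let $W$ and $\widetilde W$ be Herglotz functions with a common boundary argument $\Phi$, and define $g$ by (3.2).*

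1. *$\operatorname{Im}g\le0$ on $\mathbb C_+$.*
2. *If $g$ is a nonpositive real constant and $\Phi$ is narrow on a set of positive measure, then $W=\widetilde W$.*

*Proof.* Put $f=\operatorname{trace}(W^{-1}\widetilde W)$ and $\tilde f=\operatorname{trace}(\widetilde W^{-1}W)$. For small $s>0$, the Herglotz function $W+s\widetilde W$ is nonsingular at $\iota$, so (F2) applies to it. Its boundary values lie in the cone $\mathcal K(\Phi(t))$. By item 1 of Theorem A.1,

$$\alpha\big(W(t)+s\widetilde W(t)\big)\le\operatorname{trace}\Phi(t)=\alpha(W(t))\quad\text{almost everywhere}.$$

Both sides are boundary values of bounded harmonic functions. By (F4),

$$\alpha\big(W(z)+s\widetilde W(z)\big)\le\alpha(W(z))\qquad\text{for }z\in\mathbb C_+.$$

Now (4.1) gives $\operatorname{Im}f\le0$. By symmetry $\operatorname{Im}\tilde f\le0$, which proves item 1.

Under the assumptions of item 2, $\operatorname{Im}f+\operatorname{Im}\tilde f\equiv0$, so $\operatorname{Im}f\equiv0$. For almost every $t$ at which $\Phi(t)=V\Theta V^{\rm H}$ is narrow, both $W(t)$ and $\widetilde W(t)$ have the form (4.2), with factors $R$ and $\widetilde R$. The matrix $S=\widetilde RR^{-1}$ is upper triangular, so

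$$f(t)=\operatorname{trace}\big(e^{-\iota\Theta}S^{\rm H}e^{\iota\Theta}S\big)=\sum_{a\le b}|S_{ab}|^2e^{-\iota(\theta_b-\theta_a)}.$$

Here $0\le\theta_b-\theta_a<\pi$. Since $f(t)$ is real, $S_{ab}=0$ whenever $\theta_a\ne\theta_b$. Thus $S$ commutes with $\Theta$, and

$$0\ge g=\|S\|_{\rm F}^2+\|S^{-1}\|_{\rm F}^2-2n=\sum_k(\sigma_k-\sigma_k^{-1})^2,$$

where $\sigma_k$ are the singular values of $S$. So $S$ is unitary, and $\widetilde W(t)=W(t)$. This holds on a set of positive measure, and (F1) finishes the proof. □

The next lemma allows us to pass to limits. Some care is needed, because the flags move with $t$ and the boundary values need not converge.

**Lemma 4.2.** *Let $W_k$ be normalized Herglotz functions with boundary arguments $\Phi_k$. If $W_k\to W$ locally uniformly and $\Phi_k\to\Phi$ almost everywhere, then $\Phi$ is a boundary argument of $W$.*

*Proof.* The limit $W$ is normalized. Applying (F4) to $\alpha(W_k(z))$ gives $\alpha(W(t))=\operatorname{trace}\Phi(t)$ almost everywhere. It remains to prove that $W(t)\in\mathcal K(\Phi(t))$.

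Fix $s\in(0,\pi)$ and put $h(w)=\arg(w+e^{\iota s})$ for $\operatorname{Im}w\ge0$. This function is harmonic, takes values in $(0,\pi)$, and has Lipschitz constant at most $1/\sin s$. Moreover,

$$h(w)\le s\iff w\in\mathbb S(s). \tag{4.4}$$

For dissipative $M$ and $\|x\|,\|y\|\le1$,

$$|h(x^{\rm H}Mx)-h(y^{\rm H}My)|\le\min\Big\{\pi,\frac{2\|x-y\|\,\|M\|}{\sin s}\Big\}\le\Big(\frac{2\pi\|x-y\|\,\|M\|}{\sin s}\Big)^{1/2}. \tag{4.5}$$

Let $x_k(t)$ and $x(t)$ be measurable functions with values in the unit ball, and suppose $x_k\to x$ almost everywhere. We claim that for every measurable $\Omega\subset\mathbb R$,

$$\int_\Omega h(x_k^{\rm H}W_kx_k)\,d\omega\to\int_\Omega h(x^{\rm H}Wx)\,d\omega. \tag{4.6}$$

If $x_k=x$ is constant, this is (F4). Hence it also holds if $x_k=x$ takes finitely many values.

In general, given $\delta>0$, choose a measurable $y(t)$ with finitely many values in the unit ball and $\|x(t)-y(t)\|\le\delta$. Then $\|x_k-y\|\le2\delta$ outside a set whose $\omega$-measure tends to $0$. By (4.5) and (F3), replacing $x_k$ and $x$ with $y$ changes the integrals in (4.6) by at most $c\,\delta^{1/2}+o(1)$, where $c$ depends only on $s$ and $n$. This proves (4.6).

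Now let $\chi(\theta)=\max\{s-\theta,0\}/\pi$ and $\|v\|\le1$, and take

$$x_k(t)=\chi(\Phi_k(t))v,\qquad x(t)=\chi(\Phi(t))v.$$

Since $x_k(t)\in\mathcal E(\Phi_k(t),s)$, the integrand on the left of (4.6) is at most $s$. As $\Omega$ is arbitrary, (4.4) gives $x(t)^{\rm H}W(t)x(t)\in\mathbb S(s)$ almost everywhere.

Outside one null set, this holds for all rational $s$ and a countable dense set of $v$. By continuity and homogeneity, it then holds for all $v$. For $\theta<s$, the range of $\chi(\Phi(t))$ contains $\mathcal E(\Phi(t),\theta)$. Letting $s\downarrow\theta$ gives the required inclusion for every $\theta<\pi$. For $\theta=\pi$ it holds because $W(t)$ is dissipative. □

Theorem 3.1 fixes the leading coefficient. We need the normalization at $\iota$ instead.

**Lemma 4.3.** *Let $\gamma_1<\cdots<\gamma_{d-1}$, and let $H_j$ be Hermitian with $\operatorname{eig}(H_j)\subset\mathscr I_j$. There is a hyperbolic $P$ with Hermitian roots $H_1,\dots,H_d$ such that $P/q$ is normalized.*

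*Proof.* For $A\succ0$, let $P_A$ correspond to $(A,H_1,\dots,H_d)$ under Theorem 3.1. Put $Z(A)=P_A(\iota)/q(\iota)$, which is continuous in $A$.

The polynomial $A^{-1/2}P_AA^{-1/2}$ is monic and hyperbolic, and its eigenvalues do not depend on $A$. By (2.3) and (2.1), all the matrices $A^{-1/2}Z(A)A^{-1/2}$ lie in one compact subset of $\{Z:\operatorname{Im}Z\succeq I\}$. Let $\nu$ be the map in item 4 of Theorem A.1. Then there is $c>0$ such that

$$e^{-c}A\preceq\nu(Z(A))\preceq e^cA\qquad\text{for all }A\succ0.$$

The logarithm is operator monotone. Hence the continuous map

$$X\mapsto X-\log\nu\big(Z(e^X)\big)$$

sends every Hermitian matrix into the ball $\|X\|\le c$. By Brouwer's theorem it has a fixed point $X$. For $A=e^X$ we get $\nu(Z(A))=I$, so $Z(A)$ is unitary. □

*Proof of Theorem 4.1.* For item 1, suppose first that $\Phi$ is a step function of the following kind. It equals $\pi I$ on $(-\infty,a)$ and $0$ on $(b,\infty)$. On $(a,b)$ it is constant on each of finitely many subintervals, with $0\prec\Phi\prec\pi I$.

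Take a partition $a=c_0<\cdots<c_d=b$ of mesh at most $1/k$ that contains all the jump points. Let $\Phi^{(j)}$ be the value of $\Phi$ on the cell $(c_{j-1},c_j)$. Set $\gamma_j=c_j$ for $1\le j<d$, and

$$H_j=c_{j-1}I+\frac{c_j-c_{j-1}}{\pi}\,\Phi^{(j)}\qquad\text{for }1\le j\le d.$$

Let $W_k=P/q$ be given by Lemma 4.3, with boundary argument $\Psi_k$ as in (4.3). By (F3), a subsequence of the $W_k$ converges to a normalized $W$.

The functions $\Psi_k$ and $\Phi$ agree outside $[a,b]$ and have the same average over each cell. Hence $\Psi_k\to\Phi$ weak-$*$. By (F4), $\alpha(W(t))=\operatorname{trace}\Phi(t)$ almost everywhere.

Let $J$ be one of the intervals on which $\Phi$ is constant, with value $\Phi_J$. Let $\theta$ be an eigenvalue of $\Phi_J$, and let $0\ne x\in\mathcal E(\Phi_J,\theta)$. Put $w_k=x^{\rm H}W_kx$ and $w=x^{\rm H}Wx$. On a cell in $J$, Lemma 2.1 gives

$$w_k(t)\ge0\qquad\text{for }c_{j-1}+(c_j-c_{j-1})\theta/\pi\le t<c_j.$$

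So the average of $\arg w_k(t)$ over the cell is at most $\theta$. If $J$ is one of the two unbounded intervals, then $\arg w_k(t)=\theta$ on $J$.

The scalar Herglotz function $w$ either vanishes identically or has no zero in $\mathbb C_+$. In the second case, (F4) applied to $\arg w_k$ yields $\arg w(t)\le\theta$ almost everywhere on $J$. In both cases, $w(t)\in\mathbb S(\theta)$ almost everywhere on $J$. Using a countable dense set of $x$, we obtain $W(t)\in\mathcal K(\Phi(t))$ almost everywhere. Thus $\Phi$ is a boundary argument of $W$.

A general $\Phi$ is an almost everywhere limit of such step functions. So (F3) and Lemma 4.2 complete the proof of item 1.

For item 2, let $W$ and $\widetilde W$ be normalized solutions. Then

$$g(\iota)=2\operatorname{Re}\operatorname{trace}\big(W(\iota)^{\rm H}\widetilde W(\iota)\big)-2n$$

is real and nonpositive. By item 1 of Lemma 4.1 and the maximum principle, $g$ is constant. Item 2 of that lemma gives $W=\widetilde W$.

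For item 3, Lemma 4.2 and uniqueness show that $W$ is the only limit point of the $W_k$. Now use (F3). □

## 5 Inverse Cauchy interlacing problem

Let $N>n$, and consider Hermitian matrices

$$K=\begin{bmatrix}K_0&G^{\rm H}\\ G&D\end{bmatrix}\in\mathbb C^{N\times N},\qquad K_0\in\mathbb C^{n\times n}.$$

Let $\Lambda$ and $\Gamma$ be multisets of $N$ and $N-n$ real numbers with no common element. We seek all $K$ with

$$\operatorname{eig}(K)=\Lambda,\qquad\operatorname{eig}(D)=\Gamma. \tag{5.1}$$

Two solutions are *equivalent* if they are conjugate by $\operatorname{diag}(I_n,Q)$ with $Q$ unitary.

Fan and Pall [7] proved that a solution exists exactly when the Cauchy interlacing inequalities hold. For $n=1$, it is unique up to equivalence, a fact that underlies the reconstruction of a Jacobi matrix from two spectra [2, 15]. We now identify the missing data for $n>1$.

Let $t_1<\cdots<t_r$ be the distinct elements of $\Lambda\cup\Gamma$, and set $t_0=-\infty$ and $t_{r+1}=+\infty$. Put

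$$m_l=\#\{\lambda\in\Lambda:\lambda\le t_l\}-\#\{\gamma\in\Gamma:\gamma\le t_l\}.$$

Then $m_0=0$ and $m_r=n$, and Cauchy interlacing says that $0\le m_l\le n$ for all $l$. A *chain* is a sequence of subspaces $\mathcal F_0,\dots,\mathcal F_r$ of $\mathbb C^n$ with $\dim\mathcal F_l=m_l$ and

$$\mathcal F_{l-1}\subset\mathcal F_l\ \text{ if }t_l\in\Lambda,\qquad \mathcal F_{l-1}\supset\mathcal F_l\ \text{ if }t_l\in\Gamma.$$

Given a solution $K$, define $\mathcal F_0=\{0\}$ and

$$\mathcal F_l=\begin{cases}\mathcal F_{l-1}+[I_n,\,0]\,\mathcal N(K-t_lI),&t_l\in\Lambda,\\[2pt] \mathcal F_{l-1}\cap\big(G^{\rm H}\mathcal N(D-t_lI)\big)^\perp,&t_l\in\Gamma.\end{cases} \tag{5.2}$$

**Theorem 5.1.** *Suppose $\Lambda$ and $\Gamma$ are disjoint and satisfy the Cauchy interlacing inequalities. Then (5.2) defines a bijection from the equivalence classes of solutions of (5.1) onto the set of all chains.*

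The chains form an iterated Grassmannian bundle of Bott-Samelson type. Such varieties are known to be connected with skew Schur modules [20], and hence with interlacing. The contribution here is the explicit bijection (5.2).

*Proof.* Associate with a solution $K$ the Schur complement

$$W(z)=zI-K_0-G^{\rm H}(zI-D)^{-1}G=zI-K_0+\sum_{\gamma}\frac{C_\gamma}{\gamma-z}. \tag{5.3}$$

The sum is over the distinct $\gamma\in\Gamma$. Here $C_\gamma=G^{\rm H}\Pi_\gamma G\succeq0$, where $\Pi_\gamma$ is the spectral projector of $D$ for $\gamma$.

By the inertia formula for Schur complements, $W(t)$ is nonsingular with exactly $m_l$ positive eigenvalues for $t\in(t_l,t_{l+1})$. The subspace added in (5.2) is $\mathcal N(W(t_l))$, whose dimension is the multiplicity of $t_l$ in $\Lambda$. The subspace intersected with is $\mathcal N(C_{t_l})$.

Say that a chain *supports* $W$ if $W(t)\succeq0$ on $\mathcal F_l$ for all $t\in(t_l,t_{l+1})$ and all $l$. Since $W'\succ0$, these inequalities are then strict. Moreover,

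$$\mathcal F_l\subset\mathcal N(C_{t_l})\qquad\text{for }t_l\in\Gamma, \tag{5.4}$$

because $x^{\rm H}W(t)x\to-\infty$ as $t\downarrow t_l$ if $C_{t_l}x\ne0$. These two observations hold for any function of the form on the right of (5.3) with $K_0$ Hermitian and $C_\gamma\succeq0$.

*Step 1: (5.2) is a chain that supports $W$.* We use induction on $l$. For $t_l\in\Lambda$, argue as in Lemma 2.1. For $t_l\in\Gamma$ and $0\ne x\in\mathcal F_l$, the function $x^{\rm H}W(t)x$ has no pole at $t_l$ and keeps increasing through it. So $W(t)\succ0$ on $\mathcal F_l$ for $t\in(t_l,t_{l+1})$, which gives $\dim\mathcal F_l\le m_l$. The opposite inequality holds because $\operatorname{rank}C_{t_l}\le m_{l-1}-m_l$.

*Step 2: no other chain supports $W$.* Let $(\mathcal F'_l)$ support $W$. If $t_l\in\Lambda$, then $W(t_l)\succeq0$ on $\mathcal F_l'+\mathcal N(W(t_l))$. Hence $W(t)\succ0$ on this sum just to the right of $t_l$, so the sum has dimension at most $m_l$. Therefore

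$$\mathcal F_l'\supset\mathcal F'_{l-1}+\mathcal N(W(t_l)).$$

If $t_l\in\Gamma$, then $\mathcal F'_l\subset\mathcal F'_{l-1}\cap\mathcal N(C_{t_l})$ by (5.4). Induction and a comparison of dimensions give $\mathcal F'_l=\mathcal F_l$.

*Step 3: injectivity.* Equivalent solutions have the same $W$, and so the same chain. Conversely, suppose $K$ and $\widetilde K$ have the same chain. On $(t_l,t_{l+1})$, let $\Phi$ be $\pi$ times the orthogonal projector onto $\mathcal F_l^\perp$. This is a boundary argument of both $W$ and $\widetilde W$, and it is narrow for $t<t_1$.

The rational function $g$ in (3.2) is $O(z^{-2})$ at infinity, and $\operatorname{Im}g\le0$ on $\mathbb C_+$ by Lemma 4.1. A nonzero leading term $cz^{-k}$ with $k\ge2$ would make $\operatorname{Im}g$ change sign on large semicircles. So $g\equiv0$, and $W=\widetilde W$ by Lemma 4.1.

Thus $K_0=\widetilde K_0$ and $C_\gamma=\widetilde C_\gamma$. After passing to equivalent solutions, $D=\widetilde D$ is diagonal. The row blocks of $G$ and $\widetilde G$ belonging to $\gamma$ then satisfy $G_\gamma^{\rm H}G_\gamma=\widetilde G_\gamma^{\rm H}\widetilde G_\gamma$. They differ by a unitary left factor, so $K$ and $\widetilde K$ are equivalent.

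*Step 4: surjectivity.* Let a chain be given, and put $\mathcal F(t)=\mathcal F_l$ for $t_l\le t<t_{l+1}$. Let $\gamma_1<\cdots<\gamma_{d-1}$ be the distinct elements of $\Gamma$, with multiplicities $r_j$. The subspaces $\mathcal F(t)$ increase on each $\mathscr I_j$. For small $\varepsilon>0$, define a Hermitian matrix $H_j^\varepsilon$ by

$$\mathcal E(H_j^\varepsilon,t)=\begin{cases}\{0\},&t<\gamma_{j-1}+\varepsilon,\\ \mathcal F(t),&\gamma_{j-1}+\varepsilon\le t<\gamma_j-\varepsilon,\\ \mathbb C^n,&t\ge\gamma_j-\varepsilon.\end{cases}$$

Let $P_\varepsilon$ be the monic hyperbolic polynomial with these Hermitian roots. Its eigenvalues are the elements of $\Lambda$ together with, for each $j$, a total of $n-r_j$ eigenvalues at $\gamma_j\pm\varepsilon$.

By (2.3), $P_\varepsilon\to P$ along some sequence $\varepsilon\to0$. The function $W=P/q$ has the form on the right of (5.3) with $C_{\gamma_j}\succeq0$, and

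$$\det W(z)=\prod_{\lambda\in\Lambda}(z-\lambda)\Big/\prod_{\gamma\in\Gamma}(z-\gamma). \tag{5.5}$$

For $t\in(t_l,t_{l+1})$, the matrix $W(t)$ is nonsingular by (5.5). Passing to the limit in (2.2) and Lemma 2.1 shows that it has exactly $m_l$ positive eigenvalues, and that the chain supports $W$.

Let $\gamma_j=t_l$. By (5.4), $\mathcal F_l$ is orthogonal to $\mathcal R(C_{\gamma_j})$. Consider $W(t)$ on $\mathcal F_l\oplus\mathcal R(C_{\gamma_j})$ as $t\uparrow\gamma_j$. Its first diagonal block is positive definite and increasing, because $\mathcal F_l\subset\mathcal F_{l-1}$. Its off-diagonal blocks stay bounded, and its second diagonal block tends to $+\infty$. So $W(t)$ is eventually positive definite on this space, and

$$\operatorname{rank}C_{\gamma_j}\le m_{l-1}-m_l=r_j.$$

We may therefore write $C_{\gamma_j}=G_j^{\rm H}G_j$ with $G_j\in\mathbb C^{r_j\times n}$. Stack the $G_j$ to form $G$, and take $D=\operatorname{diag}(\gamma_1I_{r_1},\dots,\gamma_{d-1}I_{r_{d-1}})$. The resulting $K$ has Schur complement $W$, and $\operatorname{eig}(K)=\Lambda$ by (5.5). By Step 2, its chain is the given one. □

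## 6 Concluding remarks

We have shown that a hyperbolic matrix polynomial of degree $d$ with a given leading coefficient carries exactly the information of $d$ Hermitian matrices with strictly separated spectra. The quadratic constraints (1.2) on the eigenvectors impose no condition on their flags, and the inverse problem is convex. In the limit of large degree, this yields a matrix Herglotz function for every prescribed boundary argument.

Several questions remain open.

- When $\Phi(t)$ has both $0$ and $\pi$ as eigenvalues for almost every $t$, normalized solutions exist but need not be unique. We have not determined for which of these $\Phi$ uniqueness holds.
- Theorem 3.1 requires strictly separated groups of eigenvalues, and Theorem 5.1 requires disjoint spectra. The limiting cases are not treated here.
- The continuity statements in Theorems 3.1 and 4.1 are qualitative. Condition numbers would be useful in computations, as would a reconstruction faster than general semidefinite programming.
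- Our proofs use traces and finite-dimensional topology. They do not cover the hyperbolic operator polynomials of [21].

## A Digression: arguments of a dissipative matrix

We keep the notation of subsection 4.1, with $\Phi=V\Theta V^{\rm H}$ and $0\le\theta_1\le\cdots\le\theta_n\le\pi$. Then $M\in\mathcal K(\Phi)$ if and only if, for every $k$, the numerical range of the leading $k\times k$ block of $V^{\rm H}MV$ lies in $\mathbb S(\theta_k)$.

Also, $\alpha(S^{\rm H}MS)=\alpha(M)$ for nonsingular $S$. Indeed, the left side is continuous on the connected set of such $S$ and is constant modulo $2\pi$.

Parts of the next theorem are known when $\operatorname{Im}M\succ0$ [8, 16, 23]. We give a full proof because boundary values may have a singular imaginary part.

**Theorem A.1.**

1. *If $M\in\mathcal K(\Phi)$ is nonsingular, then $\alpha(M)\le\operatorname{trace}\Phi$.*
2. *If $M$ has the form (4.2), then $\Phi$ is an argument of $M$. The converse holds when $\Phi$ is narrow.*
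3. *Every nonsingular dissipative matrix has an argument. If $\Phi_k$ is an argument of $M_k$ and $(M_k,\Phi_k)\to(M,\Phi)$ with $M$ nonsingular, then $\Phi$ is an argument of $M$.*
4. *There is a continuous map $\nu$ from $\{M:\operatorname{Im}M\succ0\}$ to the positive definite matrices such that $\nu(S^{\rm H}MS)=S^{\rm H}\nu(M)S$ for nonsingular $S$, and such that $M$ is unitary whenever $\nu(M)=I$.*

*Proof.* For items 1 and 2 we may take $V=I$.

Suppose first that $M$ is dissipative and that all its leading principal blocks $M_{[k]}$ are nonsingular. Let $p_k=\det M_{[k]}/\det M_{[k-1]}$ be the pivots, and let $x_k=p_kM_{[k]}^{-1}e_k$. The $k$th entry of $x_k$ is $1$, so $x_k^{\rm H}M_{[k]}x_k=p_k$. We have

$$\alpha(M)=\sum_{k=1}^n\arg p_k. \tag{A.1}$$

Indeed, on the convex set $\{\operatorname{Im}M\succ0\}$, both sides are continuous determinations of $\arg\det M$, and they agree at $\iota I$. The general case follows by applying this to $M+\iota\varepsilon I$ and letting $\varepsilon\downarrow0$.

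*Item 1.* If the leading blocks of $M\in\mathcal K(\Phi)$ are nonsingular, then $\arg p_k\le\theta_k$, and (A.1) gives the claim. In general, $M+\varepsilon e^{\iota\Theta}$ lies in $\mathcal K(\Phi)$ and has nonsingular leading blocks for all small $\varepsilon>0$. Let $\varepsilon\downarrow0$.

*Item 2.* An upper triangular $R$ preserves each $\operatorname{span}\{e_1,\dots,e_k\}$. So $R^{\rm H}e^{\iota\Theta}R\in\mathcal K(\Phi)$, and $\alpha(R^{\rm H}e^{\iota\Theta}R)=\operatorname{trace}\Phi$.

Conversely, let a narrow $\Phi$ be an argument of $M$. For $0\le\varphi\le\theta_1$ and any $y$, the matrix $N=e^{\iota\varphi}yy^{\rm H}$ lies in $\mathcal K(\Phi)$. By item 1 and (4.1), $\operatorname{Im}(e^{\iota\varphi}y^{\rm H}M^{-1}y)\le0$. Taking $y=Mx$ gives

$$\operatorname{Im}\big(e^{-\iota\varphi}x^{\rm H}Mx\big)\ge0\qquad\text{for all }\varphi\in[0,\theta_1].$$

Hence every nonzero value $x^{\rm H}Mx$ has its argument in $[\theta_1,\theta_n]$.

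Write $e^{-\iota(\theta_1+\theta_n)/2}M=X+\iota Y$ with $X$ and $Y$ Hermitian. Since $\theta_n-\theta_1<\pi$, there is $c>0$ with $cX\pm Y\succeq0$. If $x^{\rm H}Mx=0$, then $(cX\pm Y)x=0$, so $Mx=0$ and $x=0$. Thus all leading blocks of $M$ are nonsingular.

Now (A.1) and $\alpha(M)=\operatorname{trace}\Phi$ force $\arg p_k=\theta_k$ for every $k$. The matrix $\operatorname{Im}(e^{-\iota\theta_k}M_{[k]})$ is negative semidefinite, and its quadratic form vanishes at $x_k$. It therefore annihilates $x_k$. Together with $M_{[k]}x_k=p_ke_k$, this gives $M_{[k]}^{\rm H}x_k=\bar p_ke_k$.

Pad the $x_k$ with zeros to form the unit upper triangular matrix $U=[x_1,\dots,x_n]$. The last two identities say that $U^{\rm H}MU=\operatorname{diag}(p_1,\dots,p_n)$. So (4.2) holds with $R=\operatorname{diag}(|p_1|^{1/2},\dots,|p_n|^{1/2})\,U^{-1}$.

*Item 3.* For the limit statement, pass to a subsequence along which the unitary factors of $\Phi_k$ converge. Then use the description of $\mathcal K$ by leading blocks and the continuity of $\alpha$.

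If $\operatorname{Im}M\succ0$, diagonalizing the real and imaginary parts of $M$ by one congruence gives

$$M=T^{\rm H}e^{\iota\Theta}T,\qquad 0<\theta_1\le\cdots\le\theta_n<\pi, \tag{A.2}$$

with $T$ nonsingular. Factoring $T=RV^{\rm H}$ yields (4.2), so $M$ has an argument. For a general nonsingular dissipative $M$, take a limit point of arguments of $M+\iota\varepsilon I$ as $\varepsilon\downarrow0$.

*Item 4.* Using (A.2), put $\nu(M)=T^{\rm H}T$. Let $Y=\operatorname{Im}M=T^{\rm H}(\sin\Theta)T$. Then

$$\nu(M)\,Y^{-1}\nu(M)=T^{\rm H}(\sin\Theta)^{-1}T=M^{\rm H}Y^{-1}M,$$

and hence

$$\nu(M)=Y^{1/2}\big(Y^{-1/2}M^{\rm H}Y^{-1}MY^{-1/2}\big)^{1/2}Y^{1/2}.$$

So $\nu$ is well defined and continuous. Replacing $T$ with $TS$ gives the transformation rule. If $\nu(M)=I$, then $T$ is unitary, and so is $M$. □

## References

[1] N. Aronszajn and W. F. Donoghue. On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *J. Analyse Math.*, 5:321–388, 1956/57.

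[2] D. Boley and G. H. Golub. A survey of matrix inverse eigenvalue problems. *Inverse Problems*, 3:595–622, 1987.

[3] R. W. Carey. A unitary invariant for pairs of self-adjoint operators. *J. Reine Angew. Math.*, 283/284:294–312, 1976.

[4] M. T. Chu and S. Xu. Spectral decomposition of real symmetric quadratic λ-matrices and its applications. *Math. Comp.*, 78:293–313, 2009.

[5] S. K. Donaldson. Anti self-dual Yang-Mills connections over complex algebraic surfaces and stable vector bundles. *Proc. London Math. Soc. (3)*, 50:1–26, 1985.

[6] R. J. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.*, 4:221–233, 1955.

[7] K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 9:298–304, 1957.

[8] S. Furtado and C. R. Johnson. Spectral variation under congruence. *Linear Multilinear Algebra*, 49:243–259, 2001.

[9] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, New York, 1981.

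[10] F. Gesztesy, K. A. Makarov, and S. N. Naboko. The spectral shift operator. arXiv:math/9901112, 1999.

[11] F. Gesztesy and E. Tsekanovskii. On matrix-valued Herglotz functions. *Math. Nachr.*, 218:61–138, 2000.

[12] I. Gohberg, P. Lancaster, and L. Rodman. *Matrix Polynomials*. SIAM, Philadelphia, 2009.

[13] K. Hassani Monfared and P. Lancaster. Inverse spectral problems for linked vibrating systems and structured matrix polynomials. arXiv:1710.11203, 2017.

[14] N. J. Higham, D. S. Mackey, and F. Tisseur. Definite matrix polynomials and their linearization by definite pencils. *SIAM J. Matrix Anal. Appl.*, 31:478–502, 2009.

[15] H. Hochstadt. On the construction of a Jacobi matrix from spectral data. *Linear Algebra Appl.*, 8:435–446, 1974.

[16] A. Horn and R. Steinberg. Eigenvalues of the unitary part of a matrix. *Pacific J. Math.*, 9:541–550, 1959.

[17] A. Knutson. The symplectic and algebraic geometry of Horn's problem. *Linear Algebra Appl.*, 319:61–81, 2000.

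[18] P. Lancaster. Inverse spectral problems for semisimple damped vibrating systems. *SIAM J. Matrix Anal. Appl.*, 29:279–301, 2007.

[19] X. Liang and R.-C. Li. The hyperbolic quadratic eigenvalue problem. Technical Report 2014-01, Department of Mathematics, University of Texas at Arlington, 2014.

[20] P. Magyar. Borel-Weil theorem for configuration varieties and Schur modules. *Adv. Math.*, 134:328–366, 1998.

[21] A. S. Markus. *Introduction to the Spectral Theory of Polynomial Operator Pencils*. AMS, Providence, RI, 1988.

[22] A. Shapiro. Poisson geometry of monic matrix polynomials. arXiv:1405.3909, 2014.

[23] D. Wang, W. Chen, S. Z. Khong, and L. Qiu. On the phases of a complex matrix. *Linear Algebra Appl.*, 593:152–179, 2020.
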